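\documentclass{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{enumitem}
\setenumerate{label=\textup{(\alph*)}}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hJ}{\widehat{J}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\can}{\chi_{\mathrm{can}}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Order-optimal criticality measure-based error estimates for
optimal control of the obstacle problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\noindent\textbf{Abstract.}
Criticality measures quantify discretization errors without second-order
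conditions. The existing estimates require a Lipschitz continuous gradient, which
is not available when the state solves a variational inequality. We determine the
worst-case accuracy of linear finite elements for optimal control of the planar
obstacle problem. On rectangles with nonobtuse, quasi-uniform meshes, and up to a
logarithmic factor, every bounded C-stationary point of the discretized problem is
within $L^2$-distance $O(h^{4/5})$ of a control at which the exact
control-to-state map is differentiable and the exact criticality measure is
$O(h^{4/5})$. We assume nothing about contact sets, strict complementarity, or
growth of the objective. We also prove that the exponent $4/5$ is optimal, even
for strict local solutions satisfying strict complementarity. The upper bound
extends to inexact solutions and to penalized discretizations.

\medskip
\noindent\textbf{Key words.}
obstacle problem, complementarity constraints, criticality measures, finite element
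discretization, error estimates, torsion function

\medskip
\noindent\textbf{AMS subject classifications.}
49M25, 49J40, 49J52, 65N15, 65N30, 90C33
\par}

\section{Introduction}

Optimization problems governed by variational inequalities arise in contact
mechanics, plasticity, and the control of free boundaries. Their standard model is
optimal control of the obstacle problem \cite{Mignot1976,Mignot1984},
\begin{align}
\label{eq:problem}
\min_{u \in U}\, \hJ(u) + \psi(u),
\qquad \hJ(u) \coloneqq (1/2)\|S(u)-\hy\|_U^2 .
\end{align}
Here $U = L^2(D)$, the function $\psi$ is proper, closed, and convex, and $S(u)$
solves the obstacle problem with force $u$. Since $\hJ$ is neither convex nor
differentiable, numerical methods deliver approximately stationary points of a
discretization of \eqref{eq:problem}. We ask how accurate such points are for
\eqref{eq:problem} itself.

For smooth problems, Li and Milz \cite{Li2024} answer this question without
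second-order conditions. They bound criticality measures such as
\begin{align}
\label{eq:can}
\can(u) \coloneqq \|u-\prox_{\psi/\tau}(u-(1/\tau)\nabla \hJ(u))\|_U,
\qquad \tau > 0,
\end{align}
by their discrete counterparts plus a discretization error, which is of order $h$
for piecewise constant controls. Their analysis requires a Lipschitz continuous
gradient. For the obstacle problem, $S$ is differentiable only on a dense set
$\cD \subset U$, and $\nabla \hJ$ has jumps. For example, $\nabla\hJ$ vanishes at
negative constant controls, whereas at small positive constant controls it is
close to $-(-\Delta)^{-1}\hy$. We therefore use the criticality measure
\begin{align}
\label{eq:chi}
\chi(u) \coloneqq \inf_{v \in \cD}\, \big\{\, \|u-v\|_U + \can(v) \,\big\}.
\end{align}
It expresses that $u$ is close to an almost critical point, a standard notion in
nonsmooth optimization \cite{Davis2022,Kornowski2022}. It uses a single exact
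gradient and no convex hulls. It is equivalent to $\can$ whenever the gradient is
Lipschitz continuous.

Our main result determines the order of the discretization error in this measure.
On rectangles, for all $L^\infty$-bounded discrete controls $u_h$, we prove
\begin{align}
\label{eq:intro}
\chi(u_h) \leq \text{optimization error} + C\,|\log h|^{c}\, h^{4/5}.
\end{align}
The optimization error is computable, and it vanishes at each C-stationary point
of the discretized problem. The constant $C$ depends on the control only through
its $L^\infty$-bound. We then construct strict local solutions of discretized
problems with uniformly bounded data for which $\chi(u_h) \geq c_0 h^{4/5}$. Hence
the exponent in \eqref{eq:intro} is optimal, and the first-order rate of the smooth
theory does not hold for \eqref{eq:problem}.

A priori error estimates for \eqref{eq:problem} have been derived by Meyer and
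Thoma \cite{Meyer2013}; see \cite{Meyer2020} for variational inequalities of the
second kind. These estimates bound the distance between local solutions under a
quadratic growth condition. Without such a condition, limits of stationary points
of regularized problems are known to satisfy conditions of C-stationarity type
\cite{Hintermueller2009,Schiela2013}. Rauls and Wachsmuth \cite{Rauls2020} describe
the limits of derivatives of $S$, for controls in $H^{-1}(D)$, by capacitary
measures. These statements about limits are qualitative. For weakly convex
functions, errors in function values control the distance between the graphs of
the subdifferentials \cite{Davis2022}, but $\hJ$ need not be weakly convex. We know
of no published convergence rate for arbitrary stationary points of a
discretization of \eqref{eq:problem}.

We prove \eqref{eq:intro} by encoding a derivative of $S$ by its value in the
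direction $1$, which is a torsion function. This encoding is due to Dal Maso and
Garroni \cite{DalMaso1994}. Torsion functions are subgradients of the convex
function $u \mapsto \int_D S(u)$. The argument of Br{\o}ndsted and Rockafellar
\cite{Brondsted1965} then shows that changing the control by $\delta$ reproduces a
continuous counterpart of the discrete torsion function up to $h^2/\delta$. The
main work is to pass from torsion functions to adjoint states, which may change
sign. We show that this step costs the power $2/3$, and the balance
$\delta = (h^2/\delta)^{2/3}$ gives $\delta = h^{4/5}$. Quantitative resolvent
estimates have been obtained for nested sets in \cite{Bucur2000} and near balls in
\cite{Allen2025}. We need them for arbitrary sets and for finite element operators,
and we derive them from the two-phase monotonicity formula
\cite{Alt1984,Caffarelli2002}.

\section{Notation and preliminaries}

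Let $D \subset \R^2$ be a bounded, convex polygon, and let $U \coloneqq L^2(D)$.
Functions on $D$ are extended by zero. The symbols $\|\cdot\|_p$ and
$(\cdot,\cdot)$ refer to $L^p(\R^2)$ and $L^2(\R^2)$, and integrals are taken over
$\R^2$ unless stated otherwise. We write $t^\pm \coloneqq \max\{\pm t,0\}$, and
$1_F$ for the characteristic function of $F$. We fix $\tau>0$. The proximity
operator $\prox_{\psi/\tau}(u)$ is the minimizer of
$(1/2)\|\cdot-u\|_U^2+\psi/\tau$, and it is nonexpansive in $u$.

For an open set $\Omega \subset D$, let $G_\Omega f \in H_0^1(\Omega)$ solve
$-\Delta p = f$ in $\Omega$. The torsion function of $\Omega$ is
$w_\Omega \coloneqq G_\Omega 1$. We abbreviate $G \coloneqq G_D$ and apply $G$ also
to finite measures. We define
\begin{align*}
\cW \coloneqq \{\, a \in H_0^1(D) \colon a \geq 0, \;
-\Delta a \leq 1 \text{ in } D \,\}.
\end{align*}
We use the following standard consequences of the maximum principle and Kato's
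inequality; cf.\ \cite{DalMaso1994}. The set $\cW$ is convex and closed in $U$. It
contains each $w_\Omega$, and it contains $(G(1-\nu))^+$ if $\nu$ is a nonnegative
combination of finitely many Dirac measures in $D$. If $a \in \cW$, then
$a \leq G1$, $(a-t)^+ \in \cW$ for $t \geq 0$, and $-\Delta a \leq 1_D$ in $\R^2$.
Since $a$ has compact support, $\Delta a$ is thus a measure on $\R^2$ with total
variation at most $2|D|$. We define $\nu_a \coloneqq (1+\Delta a)|_D \geq 0$.

For $r>0$, let $K_r$ be the probability density on $\R^2$ proportional to
$\exp(-(1+|x|^2/r^2)^{1/2})$. It satisfies $|\nabla K_r| \leq K_r/r$. Let
$\Phi \coloneqq (2\pi)^{-1}\log|\cdot|$. The function
$k_r \coloneqq K_r*\Phi-\Phi$ is nonnegative with integral $Cr^2$, and
$K_r*a-a = k_r*\Delta a$. Hence
\begin{align}
\label{eq:kernel}
a \leq K_r*a + Cr^2
\quad\text{and}\quad
\|K_r*a-a\|_1 \leq 2C|D|r^2
\quad\text{for all}\quad a \in \cW .
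\end{align}

The next lemma is Theorem~1.3 of Caffarelli, Jerison, and Kenig
\cite{Caffarelli2002} in the plane, combined with Caccioppoli's inequality.

\begin{lemma}
\label{lem:cjk}
Let $N>0$, and let $P_1$, $P_2 \colon \R^2 \to [0,N]$ be continuous with
$P_1P_2 = 0$, $\Delta P_1 \geq -N$, and $\Delta P_2 \geq -N$. There is an absolute
constant $C$ such that for all $x_0 \in \R^2$ and $r \in (0,1]$,
\begin{align*}
\int_{|x-x_0|<r} |\nabla P_1|^2 \int_{|x-x_0|<r} |\nabla P_2|^2 \leq C N^4 r^4 .
\end{align*}
\end{lemma}

\section{The control problem and its discretization}

\begin{assumption}[control problem]
\label{ass:problem}
The function $\psi \colon U \to (-\infty,\infty]$ is proper, closed, and convex,
and $\|\hy\|_\infty \leq M$ for a constant $M \geq 1$.
\end{assumption}

For $u \in U$, the state $y = S(u)$ minimizes $(1/2)\|\nabla y\|_2^2-(u,y)$ over
the nonnegative functions in $H_0^1(D)$. The map $S \colon U \to U$ is Lipschitz
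continuous, $y \in H^2(D)$, and the multiplier $\lambda \coloneqq -\Delta y-u$
satisfies $\lambda = -u1_{\{y=0\}} \geq 0$ \cite{Grisvard1985,Kinderlehrer1980}.
We define $\Omega(u) \coloneqq \{y>0\}$ and call $D\setminus\Omega(u)$ the contact
set.

Let $\cD$ be the set of points at which $S \colon U \to U$ is G\^ateaux
differentiable. Mignot \cite{Mignot1976} has shown that $\cD$ is dense, and that
the directional derivative $S'(u;g)$ is the $H_0^1(D)$-projection of $Gg$ onto the
cone
\begin{align*}
\{\, z \in H_0^1(D) \colon z \geq 0 \text{ quasi-everywhere on }
D\setminus\Omega(u), \; (\lambda,z) = 0 \,\}.
\end{align*}
Thus $u \in \cD$ if and only if this cone equals $H_0^1(\Omega(u))$. In this case,
\begin{align}
\label{eq:gradient}
\nabla \hJ(u) = G_{\Omega(u)}(S(u)-\hy).
\end{align}
In particular, $u \in \cD$ if the contact set is a finite union of closed disks on
which $\lambda>0$ almost everywhere. We define $\can$ on $\cD$ by \eqref{eq:can},
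and $\chi$ on $U$ by \eqref{eq:chi}.

\begin{lemma}
\label{lem:support}
For all $u \in U$ and $a \in \cW$,
\begin{align*}
(1,S(u))-(a,u) = \int S(u)\,\mathrm{d}\nu_a + (a,\lambda) \geq 0 .
\end{align*}
The left-hand side is zero for $a = w_{\Omega(u)}$.
\end{lemma}

\begin{proof}
Let $y = S(u)$. Then
$(a,u+\lambda) = (\nabla a,\nabla y) = (1,y)-\int y \,\mathrm{d}\nu_a$. The second
claim follows from $y = G_{\Omega(u)}u$ and the symmetry of $G_{\Omega(u)}$.
\end{proof}

Let $\mathcal{T}_h$ be conforming triangulations of $D$ with maximal diameters
$h \leq 1/4$. Let $Y_h \subset H_0^1(D)$ consist of the continuous, piecewise
linear functions. We define $S_h$ like $S$, with $Y_h$ in place of $H_0^1(D)$. The
discretized problem is
\begin{align}
\label{eq:discrete}
\min_{u_h \in U_h}\, (1/2)\|S_h(u_h)-\hy\|_U^2 + \psi_h(u_h).
\end{align}

\begin{assumption}[state discretization]
\label{ass:state}
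~
\begin{enumerate}[nosep]
\item The meshes are shape-regular and quasi-uniform, and no triangle has an
obtuse angle.
\item For some $\rho_S(h) \geq h^2$, we have
$\|S(u)-S_h(u)\|_\infty \leq \rho_S(h)\|u\|_\infty$ for all $u \in L^\infty(D)$.
\end{enumerate}
\end{assumption}

On rectangles, (a) implies (b) with $\rho_S(h) = Ch^2|\log h|^2$; see
Lemma~\ref{lem:rectangle}. The controls are discretized as in \cite{Li2024}.

\begin{assumption}[control discretization]
\label{ass:control}
~
\begin{enumerate}[nosep]
\item $U_h \subset U$ is a closed subspace, and the orthogonal projection $\Pi_h$
onto it satisfies $\|\Pi_h v-v\|_U \leq c_\Pi h\|\nabla v\|_2$ for all
$v \in H_0^1(D)$.
\item $\psi_h \colon U_h \to (-\infty,\infty]$ is proper, closed, and convex, and
for all $v_h \in U_h$,
$\|\prox_{\psi/\tau}(v_h)-\prox_{\psi_h/\tau}(v_h)\|_U \leq \rho_{\prox}(h)$.
\end{enumerate}
\end{assumption}

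We denote the nodes by $x_i$, the hat functions by $\phi_i$, and nodal
interpolation by $I_h$, and we write $v_i \coloneqq v(x_i)$. For $v$, $w \in Y_h$,
\begin{align}
\label{eq:edges}
(\nabla v,\nabla w) = \sum \kappa_{ij}(v_i-v_j)(w_i-w_j),
\qquad
\kappa_{ij} \coloneqq -\int_T \nabla\phi_i\cdot\nabla\phi_j .
\end{align}
Sums involving $\kappa_{ij}$ run over all triangles $T$ and their three edges, and
\eqref{eq:edges} also holds on each triangle. Assumption~\ref{ass:state}(a) gives
$0 \leq \kappa_{ij} \leq C$, and hence the discrete maximum principle.

A \emph{potential} $\mu$ assigns a value $\mu_i \in [0,\infty]$ to each interior
node. We define $p = G_{h,\mu}f \in Y_h$ by
\begin{align}
\label{eq:Ghmu}
(\nabla p,\nabla\phi_i)+\mu_i p_i = (f,\phi_i)
\quad\text{for all interior nodes,}
\end{align}
where the equation means $p_i=0$ if $\mu_i=\infty$. The operator $G_{h,\mu}$ is
symmetric, order preserving, and continuous in $\mu$. We write
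$G_h \coloneqq G_{h,0}$. The discrete torsion function and its charges are
\begin{align}
\label{eq:b}
b \coloneqq G_{h,\mu}1,
\qquad
\nu_i \coloneqq (1,\phi_i)-(\nabla b,\nabla\phi_i).
\end{align}
We have $0 \leq b \leq G_h1$ and $\nu_i \geq 0$. Summing over the interior nodes
and using \eqref{eq:edges}, we find that $\sum_i \nu_i \leq |D|$.

Let $y = S_h(u)$ and
$\lambda_i \coloneqq (\nabla y,\nabla\phi_i)-(u,\phi_i) \geq 0$. We define the
discrete adjoint state, the discrete criticality measure, and the complementarity
gap by
\begin{align*}
p_h(u,\mu) &\coloneqq G_{h,\mu}(S_h(u)-\hy),\\
\chi_h(u_h,\mu) &\coloneqq
\|u_h-\prox_{\psi_h/\tau}(u_h-(1/\tau)\Pi_h p_h(u_h,\mu))\|_U,\\
\gamma_h(u,\mu) &\coloneqq (1,S_h(u))-(b,u)
= \textstyle\sum_i (\nu_i y_i+\lambda_i b_i) \geq 0 .
\end{align*}
The gap is zero if $\mu_i=0$ whenever $y_i>0$, and $\mu_i=\infty$ whenever
$\lambda_i>0$.

A control $u_h$ is C-stationary for \eqref{eq:discrete} \cite{Scheel2000} if there
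exists $p \in Y_h$ with $-\Pi_h p \in \partial\psi_h(u_h)$ whose residuals
$r_i \coloneqq (y-\hy,\phi_i)-(\nabla p,\nabla\phi_i)$ satisfy
$y_ir_i = \lambda_ip_i = 0$ and $p_ir_i \geq 0$. For such a point, set $\mu_i=0$ if
$y_i>0$. At the other nodes, set $\mu_i = r_i/p_i$ if $p_i \neq 0$, and
$\mu_i=\infty$ if $p_i=0$. Then $\chi_h(u_h,\mu) = \gamma_h(u_h,\mu) = 0$.

\section{Error estimates}

We write $X \lesssim Y$ if $X \leq CY$, where $C$ depends only on $D$, $M$, $\tau$,
$c_\Pi$, and the constants in Assumption~\ref{ass:state}(a). We define
$L \coloneqq |\log h|$, and write $X \lessapprox Y$ if $X \lesssim L^cY$ for an
absolute constant $c$.

The first theorem says that every discrete adjoint state is close to an exact
gradient at a nearby control.

\begin{theorem}
\label{thm:gradient}
Let Assumptions~\ref{ass:problem} and \ref{ass:state} hold. For each $u \in U$ with
$\|u\|_\infty \leq M$ and each potential $\mu$, there exists $v \in \cD$ such that
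\begin{align*}
\|v-u\|_U + \|\nabla\hJ(v)-p_h(u,\mu)\|_U
\lessapprox \big(\rho_S(h)+\gamma_h(u,\mu)\big)^{2/5}.
\end{align*}
\end{theorem}

\begin{theorem}
\label{thm:criticality}
Let Assumptions~\ref{ass:problem}--\ref{ass:control} hold. There are constants $C$
and $c$ as above such that for each $u_h \in U_h$ with $\|u_h\|_\infty \leq M$ and
each potential $\mu$,
\begin{align*}
\chi(u_h) \leq \chi_h(u_h,\mu) + \rho_{\prox}(h)
+ C|\log h|^c\big(\rho_S(h)+\gamma_h(u_h,\mu)\big)^{2/5}.
\end{align*}
\end{theorem}

Sections~\ref{sec:stability}--\ref{sec:realization} provide the three ingredients
of the proofs, which are completed in section~\ref{sec:proofs}.
Section~\ref{sec:optimal} contains the matching lower bound.

\subsection{Dependence of solution operators on torsion functions}
\label{sec:stability}

Let $\cA$ be the convex set of smooth functions $A \colon \R^2 \to \R$ with bounded
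derivatives, $\inf A>0$, $A \leq 1+\|G1\|_\infty$, and $-\Delta A \leq 1$. For
$A \in \cA$ and $f \in L^2(\R^2)$, let $z = Z^Af \in H^2(\R^2)$ solve
\begin{align}
\label{eq:z}
-\nabla\cdot(A^2\nabla z)+Az = Af \quad\text{in } \R^2 .
\end{align}
We define $G^Af \coloneqq Az$ and $\mu_A \coloneqq (1+\Delta A)/A \geq 0$. Then
\begin{align}
\label{eq:schroedinger}
(-\Delta+\mu_A)G^Af = f
\quad\text{and}\quad
(-\Delta+\mu_A)A = 1 .
\end{align}
The following bounds do not depend on $\inf A$ or on the size of $\mu_A$.

\begin{lemma}
\label{lem:z}
Let $A \in \cA$ and $z = Z^Af$.
\begin{enumerate}[nosep]
\item We have $\|z\|_2+\|A^{1/2}\nabla z\|_2 \lesssim \|f\|_2$.
\item If $|f| \leq 1_D$, then $|z| \leq 1$ and $A|\nabla z| \lesssim 1$ on $\R^2$.
\item If $|f| \leq 1_D$, then
$\|A^{3/2}\nabla^2z\|_2 \lesssim 1+\|A^{-1/2}\nabla A\|_2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Testing \eqref{eq:z} with $2z/A$ gives
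$\int 2A|\nabla z|^2+(2+\Delta A)z^2 = 2(f,z)$, and $2+\Delta A \geq 1$.

(b) Testing with $(\pm z-1)^+$ gives $|z| \leq 1$. Elliptic regularity gives
$z \in C^1(\R^2)$. Fix $x_0$, and define $P \coloneqq A(z-z(x_0))$. By
\eqref{eq:schroedinger}, $(-\Delta+\mu_A)P = f-z(x_0)$. Since $\mu_A \geq 0$,
Kato's inequality yields $\Delta P^\pm \geq -2$. Moreover $|P| \lesssim 1$. We
apply Lemma~\ref{lem:cjk} to $P^+$ and $P^-$, divide by $r^4$, and let $r \to 0$.
Since $P(x_0)=0$, we obtain $(\pi/2)^2|\nabla P(x_0)|^4 \lesssim 1$. Finally,
$\nabla P(x_0) = A(x_0)\nabla z(x_0)$.

(c) The vector field $X \coloneqq A^{3/2}\nabla z$ belongs to $H^1(\R^2)^2$, so
$\|\nabla X\|_2^2 = \|\nabla\cdot X\|_2^2+\|\operatorname{curl}X\|_2^2$. By
\eqref{eq:z},
\begin{align*}
|\nabla\cdot X|+|\operatorname{curl}X|+|\nabla X-A^{3/2}\nabla^2z|
\lesssim |z-f|+A^{1/2}|\nabla A||\nabla z| .
\end{align*}
Now we apply (a) and (b).
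\end{proof}

\begin{lemma}
\label{lem:stability}
If $A \in \cA$, $\Omega \subset D$ is open, $|f| \leq 1_D$, and $\delta>0$, then
\begin{align*}
\|G_\Omega f-G^Af\|_2 \lesssim \delta+\|(|w_\Omega-A|-\delta)^+\|_1^{1/2}.
\end{align*}
\end{lemma}

\begin{proof}
We first compare $A$ with another function $A' \in \cA$. Let $\|g\|_2 \leq 1$,
$d \coloneqq A'-A$, and $A_t \coloneqq A+td$ for $t \in [0,1]$. Let $z = Z^{A_t}f$
and $\zeta = Z^{A_t}g$. Differentiating \eqref{eq:z} with respect to $t$ and
testing with $\zeta$, we obtain
\begin{align*}
\frac{\mathrm{d}}{\mathrm{d}t}(G^{A_t}f,g)
= \int d\,\big(gz+f\zeta-z\zeta-2A_t\nabla z\cdot\nabla\zeta\big).
\end{align*}
Let $H$ be the expression in parentheses. Lemma~\ref{lem:z}(a) gives
$\|H\|_1 \lesssim 1$. Lemma~\ref{lem:z}(b) gives
$|H| \lesssim |g|+|\zeta|+|\nabla\zeta|$, and hence
$\|A_t^{1/2}H\|_2 \lesssim 1$. For $d_\delta \coloneqq (|d|-\delta)^+$, we have
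$|d| \leq \delta+d_\delta$ and $\min\{t,1-t\}\,d_\delta \leq A_t$. The absolute
value of the derivative is therefore at most a constant times
$\delta+\min\{t,1-t\}^{-1/2}\|d_\delta\|_1^{1/2}$. Integrating over $t$,
\begin{align}
\label{eq:stability}
\|G^{A'}f-G^Af\|_2 \lesssim \delta+\|(|A'-A|-\delta)^+\|_1^{1/2}.
\end{align}

Now let $A_n \coloneqq 1/n+\varphi_n*w_\Omega \in \cA$, where $\varphi_n$ are
standard mollifiers with shrinking supports. By Lemma~\ref{lem:z} and
\eqref{eq:schroedinger}, the functions $p_n \coloneqq G^{A_n}f$ are bounded in
$H^1(\R^2)$, and $|p_n| \leq A_n$. On each compact subset of $\Omega$, we have
$\mu_{A_n}=0$ for large $n$. Each weak limit point $p$ thus satisfies
$-\Delta p=f$ in $\Omega$ and $|p| \leq w_\Omega$. The latter bound implies
$p \in H_0^1(\Omega)$, so $p = G_\Omega f$. We apply \eqref{eq:stability} with
$A_n$ and $\delta+1/n$, and let $n \to \infty$.
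\end{proof}

\subsection{Approximation of discrete solution operators}
\label{sec:discrete}

In this section, Assumption~\ref{ass:state} holds, $\mu$ is a finite potential,
$b$ is given by \eqref{eq:b}, and $\rho_S(h) \leq \rho \leq 2^{-10}$. We construct
$A \in \cA$ such that $G^A$ approximates $G_{h,\mu}$. We define
\begin{align*}
\eps \coloneqq \rho^{2/5},\qquad
\theta \coloneqq \rho^{1/10},\qquad
R \coloneqq \rho^{7/20}.
\end{align*}
These parameters satisfy $\theta \leq 1/2$, $\log(1/\eps) \leq L$, and
\begin{align}
\label{eq:parameters}
\theta R^2 = \rho/\theta^2 = \eps^2,\qquad
\rho/R^2 = \eps/\theta,\qquad
h \leq \theta\eps,\qquad h \leq R/2,\qquad R^2 \leq \eps .
\end{align}

\begin{lemma}
\label{lem:transfer}
There exists $\tilde a \in \cW$ with $\|\tilde a-b\|_1 \lesssim \rho$.
\end{lemma}

\begin{proof}
On nonnegative functions, $S=G$ and $S_h=G_h$. Hence
\begin{align}
\label{eq:linear}
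\|(G-G_h)g\|_\infty \leq 2\rho_S(h)\|g\|_\infty
\quad\text{for all}\quad g \in L^\infty(D).
\end{align}
The function $\bar a \coloneqq G(1-\sum_i\nu_i\delta_{x_i})$ satisfies
$(\bar a-b,g) = (1,e)-\sum_i\nu_ie(x_i)$ with $e \coloneqq (G-G_h)g$. Thus
$\|\bar a-b\|_1 \lesssim \rho$. Since $b \geq 0$, we can take
$\tilde a \coloneqq \bar a^+$.
\end{proof}

The functions $\tilde a$ and $b$ may vanish at different places. To control their
ratio, we smooth both on two scales. We define
$K \coloneqq (1-\theta)K_h+\theta K_R$ and
\begin{align*}
A \coloneqq \eps+K*\tilde a \in \cA,\qquad
B \coloneqq \eps+b,\qquad
E \coloneqq K*B,\qquad
B_r \coloneqq K_r*B .
\end{align*}
For a continuous function $v$, let $v^*$ equal $\max_T|v|$ on each triangle $T$,
and $|v|$ outside $D$. Quasi-uniformity gives $B^* \lesssim K_h*B \leq 2E$, and
\eqref{eq:linear} gives $E \lesssim 1$. Since $|\nabla K| \leq K/h$, each of $A$
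and $E$ varies by at most a constant factor on a triangle. We use these facts
without further mention.

\begin{lemma}
\label{lem:weights}
~
\begin{enumerate}[nosep]
\item If $r \in \{h,R\}$, $x \in \R^2$, and $\eta \coloneqq r^2K_r(x-\cdot)$, then
$\|\eta B^*\|_\infty+\|\eta\nabla b\|_2 \lessapprox B_r(x)$.
\item We have $\|A-E\|_1 \lesssim \rho$ and
$\|A-\eps-\tilde a\|_1+\|E-B\|_1 \lesssim \eps^2$.
\item The function $\Theta \coloneqq |A-E|(A+E)/(AE^{1/2})$ satisfies
$\|\Theta\|_2 \lessapprox \eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\nu_i \geq 0$,
\begin{align}
\label{eq:subsolution}
(\nabla b,\nabla v) \leq (1,v)
\quad\text{for all nonnegative}\quad v \in Y_h .
\end{align}
We choose $v = I_h(\eta^2b)$ and use
\begin{align*}
(b_i-b_j)(\eta_i^2b_i-\eta_j^2b_j)
= (\eta_ib_i-\eta_jb_j)^2-b_ib_j(\eta_i-\eta_j)^2 .
\end{align*}
Let $m \coloneqq \max_i\eta_ib_i$. On each triangle, $\eta$ varies by at most a
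constant factor, and $|\eta_i-\eta_j| \lesssim (h/r)\eta_i$. We obtain
\begin{align*}
\|\nabla I_h(\eta b)\|_2^2+\|\eta\nabla b\|_2^2
&\lesssim \sum\kappa_{ij}(b_i^2+b_j^2)(\eta_i-\eta_j)^2+(1,I_h(\eta^2b))\\
&\lesssim m\big((K_r*b)(x)+r^2\big) \leq mB_r(x).
\end{align*}
The discrete Sobolev inequality \cite[Lem.~4.9.2]{Brenner2008} states that
$\|v\|_\infty^2 \lesssim L\|\nabla v\|_2^2$ for $v \in Y_h$. Applied to
$I_h(\eta b)$, it yields $m \lesssim LB_r(x)$. Both bounds follow.

(b) This follows from Lemma~\ref{lem:transfer}, \eqref{eq:kernel}, and
$h^2+\theta R^2 \leq 2\eps^2$.

(c) Define $N \coloneqq \eps/\theta+K_R*b$. Lemma~\ref{lem:transfer} gives
$\|K_R*(\tilde a-b)\|_\infty \lesssim \rho/R^2 = \eps/\theta$. Hence
$\theta N \lesssim A$ and $\theta N \leq E$. Next,
$\tilde a \lesssim K_R*\tilde a+\eps$ by \eqref{eq:kernel}, and
$B \lessapprox B_R$ by (a). Since $K_R(x-y) \leq e^{|y|/R}K_R(x)$ and $h \leq R/2$,
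we have $K_h*K_R \lesssim K_R$. Hence $A \lesssim N$ and $E \lessapprox N$.
Therefore $A/E+E/A \lessapprox 1/\theta$, and
\begin{align*}
\Theta^2 \lesssim |A-E|\,(E^2/A^2+A/E) \lessapprox |A-E|/\theta^2 .
\end{align*}
Now we use (b) and $\rho/\theta^2=\eps^2$.
\end{proof}

The next lemma is a discrete analogue of Lemma~\ref{lem:z}(a).

\begin{lemma}
\label{lem:energy}
Let $g \in U$ with $\|g\|_U \leq 1$, let $q \coloneqq G_{h,\mu}g$, and define
\begin{align*}
\Lambda \coloneqq E^{-1/2}|\nabla q|+E^{-3/2}\big(q^*|\nabla b|+|q||\nabla E|\big).
\end{align*}
Then $\|E^{-1/2}\nabla b\|_2+\|q^*/E\|_2+\|\Lambda\|_2 \lessapprox 1$.
\end{lemma}

\begin{proof}
Let $\zeta \coloneqq q/B$. We test the equation for $q$ with $2I_h\zeta$, test the
equation for $b$ with $I_h(\zeta^2)$, and subtract. This gives
\begin{align*}
\sum\kappa_{ij}(B_i+B_j)(\zeta_i-\zeta_j)^2
+\sum_i\mu_i(2B_i-b_i)\zeta_i^2+(1,I_h(\zeta^2)) = 2(g,I_h\zeta).
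\end{align*}
Since $(I_h\zeta)^2 \leq I_h(\zeta^2)$, we obtain
\begin{align}
\label{eq:zeta}
\sum\kappa_{ij}(B_i+B_j)(\zeta_i-\zeta_j)^2+(1,I_h(\zeta^2)) \leq 4 .
\end{align}
In particular, $\|q^*/E\|_2 \lesssim 1$.

Let $t \coloneqq \log(B/\eps)$ and
$\sigma_{ij} \coloneqq (B_i-B_j)^2/(B_i+B_j)$. We have $0 \leq t \lesssim L$ and
$(b_i-b_j)(t_i-t_j) \geq \sigma_{ij}$. Choosing $v=I_ht$ in \eqref{eq:subsolution}
gives $\sum\kappa_{ij}\sigma_{ij} \lesssim L$, and thus
$\|E^{-1/2}\nabla b\|_2 \lessapprox 1$. Next we choose $v=I_h(\zeta^2t)$ and use
\begin{align*}
2(\zeta_i^2t_i-\zeta_j^2t_j)
= (\zeta_i^2+\zeta_j^2)(t_i-t_j)+(t_i+t_j)(\zeta_i+\zeta_j)(\zeta_i-\zeta_j).
\end{align*}
By the Cauchy--Schwarz inequality and \eqref{eq:zeta}, the sum
$X \coloneqq \sum\kappa_{ij}(\zeta_i^2+\zeta_j^2)\sigma_{ij}$ satisfies
$X \lesssim L+LX^{1/2}$. Hence $X \lesssim L^2$.

Define $\omega \coloneqq I_h(|\zeta|B^{1/2})$. Then
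$|q| \leq \omega\,(B^*)^{1/2}$, and on each edge,
\begin{align*}
(\omega_i-\omega_j)^2+\frac{(q_i-q_j)^2}{B_i+B_j}
\lesssim (B_i+B_j)(\zeta_i-\zeta_j)^2+(\zeta_i^2+\zeta_j^2)\sigma_{ij}.
\end{align*}
On each triangle with vertex $x_i$, we also have
$\omega^* \leq |\zeta_i|(B^*)^{1/2}+h|\nabla\omega|$ and
$h|\nabla b| \lesssim B^*$. Using \eqref{eq:edges} on each triangle, together with
\eqref{eq:zeta} and $X \lesssim L^2$, we conclude that
\begin{align}
\label{eq:omega}
\|\omega\|_2+\|\nabla\omega\|_2+\|E^{-1/2}\nabla q\|_2
+\|\omega^*\nabla b/B^*\|_2 \lessapprox 1 .
\end{align}
This bounds the first two terms of $\Lambda$.

The third term is at most a constant times
$\sum_{r \in \{h,R\}}\omega|\nabla B_r|/B_r$. Fix $r$ and $x$, and let $\eta$ be as
in Lemma~\ref{lem:weights}(a). We have
$|\nabla B_r(x)| \leq r^{-2}\int\eta|\nabla b|$. Let $O_x$ be the disk with center
$x$ and radius $3Lr$. Outside $O_x$, we have $r^{-2}\eta \lesssim h \leq B_r(x)$,
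and $\|\nabla b\|_1 \lesssim 1$. For $y \in O_x$, we use
$\omega(x) \leq \omega(y)+|\omega(x)-\omega(y)|$ and
Lemma~\ref{lem:weights}(a). The result is
\begin{align*}
\frac{\omega(x)|\nabla B_r(x)|}{B_r(x)}
\lessapprox \omega(x)+\frac{1}{r^2}\int_{O_x}\frac{\omega|\nabla b|}{B^*}
+\frac{1}{r^2}\Big(\int_{O_x}|\omega(x)-\omega(y)|^2\,\mathrm{d}y\Big)^{1/2}.
\end{align*}
As functions of $x$, the last two terms have $L^2$-norms at most constants times
$L^2\|\omega\nabla b/B^*\|_2$ and $L^2\|\nabla\omega\|_2$, respectively. Now
\eqref{eq:omega} completes the proof.
\end{proof}

\begin{lemma}
\label{lem:comparison}
If $|f| \leq 1_D$, then $\|G_{h,\mu}f-G^Af\|_U \lessapprox \eps$.
\end{lemma}

\begin{proof}
Let $z \coloneqq Z^Af$, and let $g$, $q$, and $\Lambda$ be as in
Lemma~\ref{lem:energy}. In this proof, $X \doteq Y$ means
$|X-Y| \lessapprox \eps$. Since $G_{h,\mu}$ is symmetric, it suffices to show that
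$(f,q) \doteq (g,Az)$. We define
\begin{align*}
W \coloneqq b\nabla q-q\nabla b,
\quad\text{so that}\quad |W| \lesssim E^{3/2}\Lambda ,
\end{align*}
and evaluate $\int W\cdot\nabla z$ in two ways.

\emph{Step 1: the discrete equations.}
We test the equation for $q$ with $I_h(zb)$, test the equation for $b$ with
$I_h(zq)$, and subtract. The potential cancels, and
\begin{align}
\label{eq:wronskian}
(\nabla q,\nabla I_h(zb))-(\nabla b,\nabla I_h(zq)) = (g,I_h(zb))-(1,I_h(zq)).
\end{align}
Without the operators $I_h$, the integrand on the left is $W\cdot\nabla z$. Let
$e_T$ be the error made on a triangle $T$ by removing them.

Suppose that $E \leq 2A$ at some point of $T$. Then $E \lesssim A$ on $T$. We use
$\|\nabla(v-I_hv)\|_{L^2(T)} \lesssim h\|\nabla^2v\|_{L^2(T)}$ for $v=zb$ and
$v=zq$. Since $b$ and $q$ are affine on $T$ and $|\nabla z| \lesssim 1/A$,
\begin{align*}
|e_T| \lesssim h\|\Lambda\|_{L^2(T)}
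\big(\|E^{-1/2}\nabla b\|_{L^2(T)}+\|A^{3/2}\nabla^2z\|_{L^2(T)}\big).
\end{align*}
We have $\int|\nabla A|^2/A = -\int\Delta A\,\log(A/\eps) \lesssim L$, because
$\|\Delta A\|_1 \leq 2|D|$. By Lemmas~\ref{lem:z}(c) and \ref{lem:energy}, these
triangles contribute a total error $\lessapprox h$.

Suppose instead that $E>2A$ on $T$. The contribution of $T$ to the left-hand side
of \eqref{eq:wronskian} is the sum of $\kappa_{ij}(z_i-z_j)(b_jq_i-b_iq_j)$ over
its edges. We bound this sum and $\int_TW\cdot\nabla z$ separately, and obtain
\begin{align*}
|e_T| \lesssim \int_T (b^*|\nabla q|+q^*|\nabla b|)/A
\lesssim \int_T \Lambda E^{3/2}/A \lesssim \int_T\Lambda\Theta .
\end{align*}
By Lemma~\ref{lem:weights}(c), these triangles contribute $\lessapprox \eps$.

For the right-hand side of \eqref{eq:wronskian}, we recall from the proof of
Lemma~\ref{lem:weights}(c) that $E/A \lessapprox 1/\theta$. For $v \in \{b,q\}$,
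this gives $|I_h(zv)-zv| \lesssim hv^*/A \lessapprox \eps v^*/E$. Altogether,
\begin{align}
\label{eq:first}
\int W\cdot\nabla z \doteq (g,zb)-(z,q).
\end{align}

\emph{Step 2: the continuous equation.}
Let $\xi \coloneqq q/E$ and $\beta \coloneqq b/E$. Then
$0 \leq \beta \lesssim 1$, $|\nabla\xi| \leq E^{-1/2}\Lambda$, and
\begin{align*}
W/E^2 = \beta\nabla\xi-\xi\nabla\beta
= \nabla\big((2-\beta)\xi\big)-2(1-\beta)\nabla\xi .
\end{align*}
Testing \eqref{eq:z} with $(2-\beta)\xi$, we obtain
\begin{align}
\label{eq:second}
\begin{aligned}
\int W\cdot\nabla z
&= \int (f-z)A(2-\beta)\xi-2\int(1-\beta)A^2\nabla z\cdot\nabla\xi\\
&\quad+\int(1-A^2/E^2)\,W\cdot\nabla z .
\end{aligned}
\end{align}
The last integrand is bounded by a constant times $\Theta\Lambda$. For the second
integral, let $d \coloneqq E-B$. Then $1-\beta=(\eps+d)/E$ and $|d| \lesssim E$.
Distinguishing the cases $A \leq 2E$ and $A>2E$, and using
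Lemma~\ref{lem:z}(b), we find that
\begin{align*}
|1-\beta|A^2|\nabla z||\nabla\xi|
\lesssim \big(\eps A^{1/2}|\nabla z|+|d|^{1/2}+\Theta\big)\Lambda .
\end{align*}
By Lemmas~\ref{lem:z}(a), \ref{lem:weights}, and \ref{lem:energy}, the last two
integrals in \eqref{eq:second} are $\doteq 0$. For the first one, we write
\begin{align*}
A(2-\beta)\xi = q+(E-b)\xi+(A-E)(2-\beta)\xi .
\end{align*}
Since $A$, $B$, and $E$ are bounded, Lemma~\ref{lem:weights}(b) implies
$\|E-b\|_U+\|A-E\|_U \lesssim \eps$. Moreover $\|\xi\|_2 \lessapprox 1$. Hence
$\int W\cdot\nabla z \doteq (f-z,q)$. Comparing with \eqref{eq:first}, we conclude
that $(f,q) \doteq (g,zb) \doteq (g,Az)$.
\end{proof}

\subsection{Controls with prescribed torsion functions}
\label{sec:realization}

The following lemma is in the spirit of the density theorem of Dal Maso and Mosco
\cite{DalMaso1987} and its use in \cite{Rauls2020}. We give a direct proof, because
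our perturbations must be small in $L^2(D)$ rather than in $H^{-1}(D)$.

\begin{lemma}
\label{lem:realization}
Let $v \in U$, and let $a$ maximize $(\cdot,v)$ over $\cW$. For each $\delta>0$,
there exists $v' \in \cD$ with
$\|v'-v\|_U+\|w_{\Omega(v')}-a\|_U \lesssim \delta$.
\end{lemma}

\begin{proof}
Let $y=S(v)$, with multiplier $\lambda$ and contact set $Z$. We use the upper
semicontinuous representative $a=G(1-\nu_a)$. By Lemma~\ref{lem:support}, $\nu_a$
is concentrated on $Z$, and $a\lambda=0$ almost everywhere. Choose a compact set
$Z_0 \subset Z\cap\{a=0\}$ with $\|\lambda-\lambda1_{Z_0}\|_U \leq \delta$. Let
$Z_1$ consist of the points of $Z$ with distance at least $t_0>0$ from
$\partial D$. Let $\nu$ be the restriction of $\nu_a$ to $Z_1$, and let
$a' \coloneqq G(1-\nu) \geq 0$. For small $t_0$, the measure $\nu_a-\nu$ has small
mass and stays away from $Z_0$. We can therefore ensure that $Z_0 \subset Z_1$,
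$\|a'-a\|_U \leq \delta$, and $a' \leq \delta/2$ on $Z_0$.

\emph{Step 1: flattening the state.}
We use Maz'ya's smooth truncation argument \cite{Mazya2011}. Choose
$\varphi \in C_c^\infty(D)$ with $0 \leq \varphi \leq 1$ and $\varphi=1$ near
$Z_1$. For $t>0$, integration by parts gives
\begin{align*}
\int\frac{\varphi^4|\nabla y|^4}{(y+t)^2}
= \int\frac{\nabla\cdot(\varphi^4|\nabla y|^2\nabla y)}{y+t}
\leq C_\varphi\|y\|_{H^2(D)}
\Big(\int\frac{\varphi^4|\nabla y|^4}{(y+t)^2}\Big)^{1/2}.
\end{align*}
Thus $\varphi^2|\nabla y|^2/y$ is square integrable on $\{y>0\}$. Let $H$ be smooth
on $[0,\infty)$ with $0 \leq H(r) \leq r$, $H(r)=r$ for $r \leq 1$, and $H(r)=0$
for $r \geq 2$. Almost everywhere,
\begin{align*}
|\nabla^2(tH(y/t))| \leq C_H\big(|\nabla^2y|+|\nabla y|^2/y\big)1_{\{0<y<2t\}} .
\end{align*}
By dominated convergence, $\varphi^2tH(y/t) \to 0$ in $H^2(D)$ as $t \to 0$. For
small $t$, the function $y' \coloneqq y-\varphi^2tH(y/t) \geq 0$ therefore
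satisfies $\|\Delta(y'-y)\|_U \leq \delta$. It vanishes on an open neighborhood
$O \subset D$ of $Z_1$.

\emph{Step 2: choosing the contact set.}
Let $\nu^n$ be nonnegative measures with finite support in $Z_1$ that converge
weakly to $\nu$. The functions $a_n \coloneqq G(1-\nu^n)$ are continuous from
$\overline D$ to $[-\infty,\infty)$. They converge to $a'$ in $U$, and uniformly on
$\overline D\setminus O$. Since the Green function is lower semicontinuous,
$\limsup_n\sup_{Z_0}a_n \leq \sup_{Z_0}a'$. We fix $n$ so large that
$\|a_n-a'\|_U \leq \delta$ and
\begin{align*}
Z_0\cup\{a_n \leq -\delta\} \subset O\cap\{a_n<\delta\}.
\end{align*}
The left set is compact and the right set is open. Let $F$ be a finite union of
closed disks that lies in the right set and contains the left set in its interior.
Let $\Omega \coloneqq D\setminus F$. The function $w_\Omega-a_n$ is harmonic in
$\Omega$, and $|a_n| \leq \delta$ on $\partial\Omega$. Hence
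$|w_\Omega-a_n^+| \leq \delta$ in $\Omega$. This inequality also holds on $F$.
Therefore $\|w_\Omega-a\|_U \lesssim \delta$.

\emph{Step 3: defining the control.}
Let $y'' \in C^\infty(\R^2)$ be positive on $\Omega$ and zero elsewhere, with
$\|\Delta y''\|_U \leq \delta$. We define
$\lambda' \coloneqq \lambda1_{Z_0}+\delta1_F$ and
$v' \coloneqq -\Delta(y'+y'')-\lambda'$. Then $\|v'-v\|_U \lesssim \delta$ and
$S(v')=y'+y''$. The contact set is $F$, and the multiplier $\lambda'$ is positive
on it. Thus $v' \in \cD$ and $\Omega(v')=\Omega$.
\end{proof}

\subsection{Proofs of the upper bounds}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:gradient}]
Since $p_h$ and $\gamma_h$ are continuous in $\mu$, we may assume that $\mu$ is
finite. Let $\rho \coloneqq \rho_S(h)+\gamma_h(u,\mu)$. If $\rho>2^{-10}$, then any
$v \in \cD$ with $\|v-u\|_U \leq 1$ has the required property. Otherwise, let
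$\eps=\rho^{2/5}$, $\tilde a$, and $A$ be as in section~\ref{sec:discrete}.
Assumption~\ref{ass:state}(b) and Lemma~\ref{lem:transfer} give
\begin{align*}
(1,S(u))-(\tilde a,u)
= \gamma_h(u,\mu)+(1,S(u)-S_h(u))+(b-\tilde a,u) \lesssim \rho .
\end{align*}
Let $a$ be the projection of $\tilde a+\eps^{1/2}u$ onto $\cW$ in $U$, and let
$v_0 \coloneqq u-\eps^{-1/2}(a-\tilde a)$. The variational inequality of the
projection says that $a$ maximizes $(\cdot,v_0)$ over $\cW$. In particular,
$(a-\tilde a,v_0) \geq 0$. With Lemma~\ref{lem:support}, we obtain
\begin{align*}
\eps^{-1/2}\|a-\tilde a\|_U^2 \leq (a-\tilde a,u)
\leq (1,S(u))-(\tilde a,u) \lesssim \eps^{5/2}.
\end{align*}
Hence $\|a-\tilde a\|_U \lesssim \eps^{3/2}$ and $\|v_0-u\|_U \lesssim \eps$.
Lemma~\ref{lem:realization} provides $v \in \cD$ such that
$w \coloneqq w_{\Omega(v)}$ satisfies
\begin{align*}
\|v-u\|_U \lesssim \eps
\quad\text{and}\quad
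\|w-\tilde a\|_U \lesssim \eps^{3/2}.
\end{align*}
Pointwise, $(|w-A|-2\eps)^+ \leq |A-\eps-\tilde a|+|w-\tilde a|^2/\eps$. By
Lemma~\ref{lem:weights}(b), the integral of the right-hand side is
$\lesssim \eps^2$. The function $f \coloneqq S_h(u)-\hy$ satisfies
$\|f\|_\infty \lesssim 1$. Lemmas~\ref{lem:stability} and \ref{lem:comparison} now
yield
\begin{align*}
\|G_{\Omega(v)}f-p_h(u,\mu)\|_U
\leq \|G_{\Omega(v)}f-G^Af\|_U+\|G^Af-G_{h,\mu}f\|_U \lessapprox \eps .
\end{align*}
Finally, \eqref{eq:gradient} gives
$\|\nabla\hJ(v)-G_{\Omega(v)}f\|_U \lesssim \|S(v)-S_h(u)\|_U \lesssim \eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criticality}]
Let $p \coloneqq p_h(u_h,\mu)$, and let $v$ be given by
Theorem~\ref{thm:gradient}. Nonexpansiveness of $\prox_{\psi/\tau}$ and
Assumption~\ref{ass:control}(b) give
\begin{align*}
\can(v) \leq \chi_h(u_h,\mu)+\rho_{\prox}(h)+2\|v-u_h\|_U
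+(1/\tau)\|\nabla\hJ(v)-\Pi_hp\|_U .
\end{align*}
Since $\|\nabla p\|_2 \lesssim 1$, we have
$\|p-\Pi_hp\|_U \lesssim h \leq \rho_S(h)^{2/5}$. The claim follows from
\eqref{eq:chi}.
\end{proof}

\subsection{Order-optimality}
\label{sec:optimal}

In this section, $D=(-1,1)^2$, and $x_1$, $x_2$ denote the coordinates. For
$n \in \mathbb{N}$, we divide $D$ into squares of side length
$\ell \coloneqq 2^{-5n}$, and cut each square along its diagonal of slope one. Then
$h=\sqrt2\,\ell$. Let $U_h$ be the space of piecewise constant functions. Let
$f \coloneqq 1$ for $x_1>0$, let $f \coloneqq -2$ for $x_1<0$, and let
$\hy \coloneqq -f$.

\begin{theorem}
\label{thm:lower}
There exists $c_0>0$ such that for all large $n$, there are $u_h$,
$\widehat u_h \in U_h$, bounded in $L^\infty(D)$ independently of $n$, with the
following properties. For $\psi \coloneqq (1/2)\|\cdot-\widehat u_h\|_U^2$ and
$\psi_h \coloneqq \psi|_{U_h}$,
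\begin{enumerate}[nosep]
\item $u_h$ is a strict local solution to \eqref{eq:discrete}, and
$y_i+\lambda_i>0$ at all interior nodes,
\item $\rho_{\prox}(h)=0$, and $\chi_h(u_h,\mu)=\gamma_h(u_h,\mu)=0$ for a
potential $\mu$, and
\item $\chi(u_h) \geq c_0h^{4/5}$.
\end{enumerate}
\end{theorem}

The discrete contact set will consist of a line and a row of squares of size
$s \coloneqq \ell^{4/5}=2^{-4n}$ centered on it. A force that the mesh does not
detect lifts the exact state between the squares. A change of the control that is
small compared with $s$ can restore contact on only a small part of the line, and
can release only a small part of the squares.

\begin{proof}
\emph{Step 1: the discrete solution.}
For $0 \leq k<1/(2s)$, let $c_k \coloneqq -1+(4k+2)s$, and define
\begin{align*}
Q_k &\coloneqq (-2s,2s)\times(c_k-2s,c_k+2s), \qquad
F_k \coloneqq [-s,s]\times[c_k-s,c_k+s],\\
V_k &\coloneqq (-s+\ell/2,s+\ell/2)\times(c_k+s,c_k+2s).
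\end{align*}
Let $O_k \subset V_k$ be the disk with center $(0,c_k+3s/2)$ and radius $s/4$. Let
$F \coloneqq \bigcup_kF_k$, $\Gamma \coloneqq D\cap\{x_1=0\}$, and
$\Sigma \coloneqq D\cap\{|x_1| \leq 2s\}$.

We define $u^1 \in U_h$ on four columns of the mesh, and set it to zero elsewhere.
For $m=\pm s$, in the column $m-\ell<x_1<m$, it equals $2$ below the diagonals and
$-1$ above them. In the column $m<x_1<m+\ell$, it equals $1$ below and $-2$ above.
An interior node on the left side of a column belongs to one lower and two upper
triangles of that column. On the right side, these numbers are reversed. Hence
$(u^1,\phi_i)=0$ at all interior nodes, that is, $G_hu^1=0$. We define
$u^0 \coloneqq u^1-1_F$.

Let $y^\circ \in Y_h$ be $0$ at the nodes in $F\cup\Gamma$ and $1$ at the other
interior nodes. The projection $\Pi_h$ is injective on $Y_h$: if an affine function
has mean zero on a triangle and vanishes at two vertices, then it vanishes at the
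third. Hence there is $u^2 \in U_h$ with
$(u^2,\phi_i)=(\nabla y^\circ,\nabla\phi_i)-(1-y^\circ_i)$ at all interior nodes.
We set $u_h \coloneqq u^0+tu^2$, where $t>0$ and
$t(1+\|u^2\|_\infty) \leq \ell^2$. Then $S_h(u_h)=ty^\circ$, and $\lambda_i>0$
exactly at the nodes in $F\cup\Gamma$.

Let $\mu_i=\infty$ at these nodes and $\mu_i=0$ at the others. Let
$p_h \coloneqq p_h(u_h,\mu)$ and $\widehat u_h \coloneqq u_h+\Pi_hp_h$. Near $u_h$,
the map $S_h$ is affine. The objective in \eqref{eq:discrete} is thus locally a
strongly convex quadratic function, and its gradient vanishes at $u_h$. Both
proximity operators are given by $v \mapsto (\tau v+\widehat u_h)/(1+\tau)$. This
proves (a) and (b). It also shows that
\begin{align}
\label{eq:lowercan}
(1+\tau)\can(v) = \|v-u_h+\nabla\hJ(v)-\Pi_hp_h\|_U
\quad\text{for all}\quad v \in \cD .
\end{align}

\emph{Step 2: the discrete adjoint state.}
Let $\Omega_0 \coloneqq D\setminus(F\cup\Gamma)$, $w \coloneqq w_{\Omega_0}$, and
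$p_0 \coloneqq G_{\Omega_0}f=fw$. The maximum principle gives
$0 \leq w \leq |x_1|$. The rescaled functions $w((0,c_k)+s\,\cdot)/s$ are thus
locally bounded, uniformly in $k$ and $n$. They solve Dirichlet problems with
bounded right-hand sides in a fixed local geometry with angles at most $3\pi/2$.
Such solutions are locally bounded in $H^r$ for every $r<5/3$
\cite{Grisvard1985}. We take $r=8/5$ and scale back. The trace theorem and
interpolation estimates give
\begin{align}
\label{eq:w}
\begin{gathered}
\|\nabla w\|_{L^2(Q_k)} \lesssim s,\qquad
\|\partial_{\mathbf n}w\|_{L^2(\partial F_k)} \lesssim s^{1/2},\\
\|\nabla(w-I_hw)\|_{L^2(Q_k)} \lesssim s(\ell/s)^{3/5}.
\end{gathered}
\end{align}
If $|c_k| \leq 1/2$, comparison with the torsion function of $(s,1)\times(-1,1)$
gives $w \gtrsim s$ on the right side of $Q_k$. Comparison with the harmonic
measure of this side in the right half of $Q_k\setminus F_k$, and Hopf's lemma,
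then give
\begin{align}
\label{eq:hopf}
\partial_1w(0+,x_2) \gtrsim 1 \quad\text{on } \Gamma\cap O_k
\quad\text{if}\quad |c_k| \leq 1/2 .
\end{align}

We claim that $\|p_h-p_0\|_U=o(s)$. Multiply $w$ by a cutoff function of $x_1$ that
vanishes for $|x_1| \leq 3s/2$ and equals one outside $\Sigma$. The
$H^2$-regularity of $G$ and \eqref{eq:w} give
$\|\nabla^2w\|_{L^2(D\setminus\Sigma)}^2 \lesssim 1/s$. The function $G_{h,\mu}f$
is the Galerkin approximation of $p_0$ in $Y_h\cap H_0^1(\Omega_0)$. Its error $e$
therefore satisfies
$\|\nabla e\|_2^2 \lesssim s(\ell/s)^{6/5}+\ell^2/s=o(s)$. Since $e=0$ on $\Gamma$,
\begin{align*}
\|e\|_{L^2(\Sigma)}+\|e\|_{L^2(\partial\Sigma)} \lesssim s^{1/2}\|\nabla e\|_2 .
\end{align*}
The set $D\setminus\Sigma$ consists of two rectangles, on which
$q \coloneqq G_{D\setminus\Sigma}e$ has $H^2$-norm $\lesssim \|e\|_U$. Green's
formula and Galerkin orthogonality give
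\begin{align*}
\|e\|_{L^2(D\setminus\Sigma)}^2
= (\nabla e,\nabla(q-I_hq))-\int_{|x_1|=2s}e\,\partial_{\mathbf n}q
\lesssim s^{1/2}\|\nabla e\|_2\|e\|_U .
\end{align*}
Hence $\|e\|_U=o(s)$. Since $\|p_h-G_{h,\mu}f\|_U \lesssim \ell^2$, the claim
follows.

\emph{Step 3: contact sets of nearby controls.}
Fix a small $\sigma \in (0,1)$. From now on, constants are independent of $\sigma$,
and $n$ is large depending on $\sigma$. Suppose that some $v \in \cD$ satisfies
$\|v-u_h\|_U+\can(v) \leq \sigma s$. It suffices to derive a contradiction. Let
$a \coloneqq w_{\Omega(v)}$ and $p \coloneqq G_{\Omega(v)}f$. By
Lemma~\ref{lem:rectangle}, $\rho_S(h)=o(s^2)$. Hence
$\|S(v)\|_U \lesssim \sigma s$. Now \eqref{eq:gradient}, \eqref{eq:lowercan}, and
Step~2 give
\begin{align}
\label{eq:close}
\|v-u^0\|_U+\|p-p_0\|_U \lesssim \sigma s .
\end{align}
We call an index $k$ \emph{good} if
\begin{align}
\label{eq:good}
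O_k \subset \Omega(v)
\quad\text{and}\quad
|F_k\cap\{a>\sigma s\}| \leq \sigma^{1/2}s^2 .
\end{align}
We show that the number of other indices is $\lesssim \sigma^{1/2}/s$.

At relative position $r \in (0,1)$ in the two types of columns, the vertical means
of $u^1$ are $3r-1$ and $3r-2$. Their first moments inside $V_k$, with respect to
its left and right sides, are $\ell^2$ times
\begin{align*}
\int_{1/2}^1(r-\tfrac12)(3r-2)\,\mathrm{d}r &= \tfrac1{16},\\
\int_0^1(\tfrac32-r)(3r-1)\,\mathrm{d}r
+\int_0^{1/2}(\tfrac12-r)(3r-2)\,\mathrm{d}r &= \tfrac1{16}.
\end{align*}
Fix $x \in O_k$. By odd reflection, the Green function of $V_k$ with pole $x$ is
smooth up to the closed vertical sides. At distance $r \leq 2\ell$ from such a
side, it equals $r\varpi+O(r^2/s^2)$. Here $\varpi$ is the Poisson kernel, whose
derivative along the side is $O(s^{-2})$. Therefore
\begin{align*}
(G_{V_k}u^1)(x) = (\ell^2/16)\int_{\text{vertical sides}}\varpi+O(\ell^3/s)
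\gtrsim \ell^2 .
\end{align*}
On $V_k$, we have $u^0=u^1$ and, by the maximum principle, $S(v) \geq G_{V_k}v$.
Moreover $|G_{V_k}(v-u^0)| \lesssim s\|v-u^0\|_{L^2(V_k)}$. The first condition in
\eqref{eq:good} can thus fail only if
$\|v-u^0\|_{L^2(V_k)}^2 \gtrsim \ell^4/s^2=s^3$. By \eqref{eq:close}, the number of
such indices is $\lesssim \sigma^2/s$.

For the second condition, let $m \coloneqq \min\{a,\sigma s\}=a-(a-\sigma s)^+$.
Lemma~\ref{lem:support} gives $(m,v) \geq 0$. The total variation of $\Delta m$ is
at most $4|D|$, and $G_hu^1=0$. Hence \eqref{eq:linear} gives
$|(m,u^1)| \lesssim \|Gu^1\|_\infty=o(s^2)$. Consequently,
\begin{align*}
\sigma s\,|F\cap\{a>\sigma s\}| \leq (m,1_F)
\leq (m,u^1)+(m,v-u^0) \lesssim \sigma^2s^2 .
\end{align*}
The number of indices violating the second condition is therefore
$\lesssim \sigma^{1/2}/s$.

\emph{Step 4: an energy estimate.}
We define $P \coloneqq p^+-p^-/2$ and
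$P_0 \coloneqq p_0^+-p_0^-/2=\operatorname{sign}(x_1)w$. Then
$|P-P_0| \leq |p-p_0| \leq 2|P-P_0|$. Testing the equation for $p$ with $p^\pm$
gives $\|\nabla P\|_2^2=(f,p^+-p^-/4)$, and likewise for $P_0$. By odd reflection,
$-\Delta P_0=\operatorname{sign}(x_1)$ in $D\setminus F$. Expanding the square, and
using Green's formula and \eqref{eq:close}, we obtain
\begin{align}
\label{eq:P}
\|\nabla(P-P_0)\|_2^2 \lesssim \sigma s
+\sum_k\Big|\int_{\partial F_k}P\,\partial_{\mathbf n}P_0\Big| .
\end{align}
Let $e_k \coloneqq \|\nabla(P-P_0)\|_{L^2(Q_k)}$. Since $P_0=0$ on $F_k$, we have
$\|\nabla P\|_{L^2(F_k)} \leq e_k$. Since $P_0$ is odd,
$\partial_{\mathbf n}P_0$ has mean zero on $\partial F_k$. By \eqref{eq:w} and the
trace and Poincar\'e inequalities, the $k$th summand is $\lesssim se_k$.

If $k$ is good, then $|P| \leq 2a$ implies that $(|P|-2\sigma s)^+$ vanishes on
$F_k$ outside a set of measure at most $\sigma^{1/2}s^2$. We apply the trace
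embedding $W^{1,4/3}(F_k) \to L^2(\partial F_k)$ and the Poincar\'e and H\"older
inequalities to this function. This gives
\begin{align}
\label{eq:trace}
\|P\|_{L^2(\partial F_k)} \lesssim \sigma s^{3/2}+\sigma^{1/8}s^{1/2}e_k .
\end{align}
The $k$th summand is then $\lesssim \sigma s^2+\sigma^{1/8}se_k$. With Step~3 and
the Cauchy--Schwarz inequality, \eqref{eq:P} yields
\begin{align*}
\sum_ke_k^2 \lesssim \sigma s+\sigma^{1/8}s^{1/2}\Big(\sum_ke_k^2\Big)^{1/2},
\quad\text{and hence}\quad
\sum_ke_k^2 \lesssim \sigma^{1/4}s .
\end{align*}

\emph{Step 5: the contradiction.}
For small $\sigma$, at least $1/(8s)$ good indices satisfy $|c_k| \leq 1/2$. One of
them has $e_k \lesssim \sigma^{1/8}s$. For this index, Poincar\'e's inequality and
\eqref{eq:trace} give
\begin{align*}
\|p-p_0\|_{L^2(Q_k)} \lesssim se_k+s^{1/2}\|P\|_{L^2(\partial F_k)}
\lesssim \sigma^{1/8}s^2 .
\end{align*}
In $O_k$, we have $-\Delta p=f$, whereas $\partial_1p_0$ jumps by
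$-\partial_1w(0+,\cdot)$ across $\Gamma$. Let $\varphi \in C_c^\infty(O_k)$ be a
translated and dilated copy of a fixed nonnegative bump function that equals one
at the center. Then $\|\Delta\varphi\|_2 \lesssim 1/s$. By \eqref{eq:hopf},
\begin{align*}
s \lesssim \int_\Gamma\varphi\,\partial_1w(0+,\cdot)
= (p-p_0,\Delta\varphi) \lesssim \sigma^{1/8}s .
\end{align*}
This is false for small $\sigma$. Hence $\chi(u_h) \geq \sigma s$, which proves
(c).
\end{proof}

\section{Applications}

\subsection{Box constraints and sparse controls on rectangles}

Assumption~\ref{ass:state}(b) is a classical maximum norm estimate
\cite{Baiocchi1977}. We recall the argument to show that it is uniform in the
control.

\begin{lemma}
\label{lem:rectangle}
If $D$ is a rectangle, then Assumption~\textup{\ref{ass:state}(a)} implies
Assumption~\textup{\ref{ass:state}(b)} with $\rho_S(h)=Ch^2|\log h|^2$.
\end{lemma}

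\begin{proof}
Let $\|u\|_\infty \leq 1$ and $y=S(u)$. We have $|\Delta y| \leq 1$. Odd reflection
and the Calder\'on--Zygmund inequality give $\|y\|_{W^{2,r}(D)} \lesssim r$ for
$r \geq 2$. We take $r=2L$. Then $\|y-I_hy\|_\infty \lesssim h^2L$. Since
$\nabla y=0$ on the contact set, we also have $y \lesssim h^2L$ within distance $h$
of it. The Ritz projection $\bar y \coloneqq G_h(u+\lambda)$ satisfies
$\|y-\bar y\|_\infty \lesssim L\|y-I_hy\|_\infty$ \cite{Schatz1980}.

Let $e \coloneqq S_h(u)-\bar y$. At interior nodes with $S_h(u)_i>0$, we have
$(\nabla e,\nabla\phi_i) \leq 0$, and at all other nodes, $e_i \leq Ch^2L^2$. At
interior nodes with $(\lambda,\phi_i)=0$, we have $(\nabla e,\nabla\phi_i) \geq 0$,
and at all other nodes, $e_i \geq -Ch^2L^2$. The discrete maximum principle gives
$|e| \lesssim h^2L^2$. Since $S$ and $S_h$ are positively homogeneous, the claim
follows.
\end{proof}

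Let $\psi$ be the sum of a nonnegative multiple of the $L^1(D)$-norm and the
indicator function of a box with bounds in $H^1(D)\cap L^\infty(D)$. Let $U_h$ be
the space of piecewise constant functions, and define $\psi_h$ by averaging the
bounds over the triangles. By \cite[Lem.~7]{Li2024}, Assumption~\ref{ass:control}
holds with $\rho_{\prox}(h)=O(h)$. On rectangles, Theorem~\ref{thm:criticality}
thus gives \eqref{eq:intro}. In particular, $\chi(u_h)=O(|\log h|^ch^{4/5})$,
uniformly over all C-stationary points $u_h$ of \eqref{eq:discrete}.

\subsection{Penalized discretizations}

Many algorithms replace the constraint $y \geq 0$ by a smooth penalty. For
$\alpha>0$, let $y=S_{h,\alpha}(u) \in Y_h$ solve
\begin{align*}
(\nabla y,\nabla\phi_i) = (u,\phi_i)+(1,\phi_i)(y_i^-/\alpha)^2
\quad\text{for all interior nodes.}
\end{align*}
The function $\hJ_{h,\alpha} \coloneqq (1/2)\|S_{h,\alpha}(\cdot)-\hy\|_U^2$ is
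continuously differentiable. Its gradient is $G_{h,\mu}(y-\hy)$, where
$\mu_i=2(1,\phi_i)y_i^-/\alpha^2$. We define $\chi_{h,\alpha}$ like $\chi_h$, with
this gradient in place of $p_h$.

\begin{corollary}
\label{cor:penalty}
Let Assumptions~\ref{ass:problem}--\ref{ass:control} hold.
\begin{enumerate}[nosep]
\item For all $\alpha \in (0,1]$ and $u_h \in U_h$ with $\|u_h\|_\infty \leq M$,
\begin{align*}
\chi(u_h) \leq \chi_{h,\alpha}(u_h)+\rho_{\prox}(h)
+C|\log h|^c(\rho_S(h)+\alpha)^{2/5}.
\end{align*}
\item If $\mathrm{dom}(\psi)$ is bounded in $L^\infty(D)$, and $\rho_S(h)=O(h^r)$
as $h \to 0$ for some $r>0$, then $\chi$ vanishes at each local solution to
\eqref{eq:problem}.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) Let $y=S_{h,\alpha}(u_h)$. Evaluating the equation at a node where $y$ is
minimal gives $y \geq -\alpha M^{1/2}$. The discrete maximum principle then gives
$0 \leq S_h(u_h)-y \leq \alpha M^{1/2}$. Hence
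$|\chi_h(u_h,\mu)-\chi_{h,\alpha}(u_h)| \lesssim \alpha$. Testing with $b$, and
noting that $\nu_i=0$ whenever $y_i \geq 0$, we obtain
$(b,u_h)=(1,y)-(1/2)\sum_i\nu_iy_i \geq (1,y)$. Thus
$\gamma_h(u_h,\mu) \lesssim \alpha$, and Theorem~\ref{thm:criticality} applies.

(b) Let $\bar u$ be optimal in a closed ball centered at $\bar u$. We take $U_h=U$,
$\psi_h=\psi$, and $\alpha=h^2$. Since $\hJ_{h,\alpha}$ is weakly continuous,
$\hJ_{h,\alpha}+\psi+\|\cdot-\bar u\|_U^2$ has a minimizer $u_h$ in this ball.
Since $\hJ_{h,\alpha} \to \hJ$ uniformly on $\mathrm{dom}(\psi)$, we have
$u_h \to \bar u$. For small $h$, the first-order optimality condition gives
$\chi_{h,\alpha}(u_h) \leq (2/\tau)\|u_h-\bar u\|_U$. By (a), $\chi(u_h) \to 0$.
The function $\chi$ is Lipschitz continuous, so $\chi(\bar u)=0$.
\end{proof}

Conversely, suppose that $\chi(\bar u)=0$. The gradients \eqref{eq:gradient} are
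locally bounded in $H_0^1(D)$, and hence locally precompact in $U$. Therefore
$-p \in \partial\psi(\bar u)$, where $p$ is the limit of $\nabla\hJ(v_n)$ along a
sequence $v_n \to \bar u$ in $\cD$. In particular, $\bar u$ is Clarke stationary.

\section{Discussion}

The error analysis by criticality measures proposed in \cite{Li2024} extends to a
problem whose gradient is discontinuous, still without any assumption on the
solutions. The worst-case order, however, drops from one to $4/5$.
Corollary~\ref{cor:penalty} shows that a penalty parameter $\alpha$ of order $h^2$
and a termination tolerance of order $h^{4/5}$ suffice to attain this accuracy.

The upper and lower bounds differ by a power of $|\log h|$, which we have not
tried to minimize. The optimality statement concerns estimates that are uniform
over bounded data. In Theorem~\ref{thm:lower}, the regularizer depends on the mesh
and the control oscillates, so better rates remain possible for a fixed problem or
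for smoother controls. Our comparison of discrete and continuous solution operators
uses the two dimensional setting in Lemma~\ref{lem:weights}, and it relies on the
discrete maximum principle throughout. We have not determined the optimal order in
three dimensions or on meshes with obtuse angles.

\begin{footnotesize}
\begin{thebibliography}{99}

\bibitem{Allen2025}
M.~Allen, D.~Kriventsov, and R.~Neumayer,
\emph{Quantitative resolvent and eigenfunction stability for the Faber--Krahn
inequality}, arXiv:2504.13053, 2025.

\bibitem{Alt1984}
H.~W. Alt, L.~A. Caffarelli, and A.~Friedman,
\emph{Variational problems with two phases and their free boundaries},
Trans. Amer. Math. Soc., 282 (1984), pp.~431--461.

\bibitem{Baiocchi1977}
C.~Baiocchi,
\emph{Estimations d'erreur dans $L^\infty$ pour les in\'equations \`a obstacle},
in Mathematical Aspects of Finite Element Methods, Lecture Notes in Math. 606,
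Springer, 1977, pp.~27--34.

\bibitem{Brenner2008}
S.~C. Brenner and L.~R. Scott,
\emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.

\bibitem{Brondsted1965}
A.~Br{\o}ndsted and R.~T. Rockafellar,
\emph{On the subdifferentiability of convex functions},
Proc. Amer. Math. Soc., 16 (1965), pp.~605--611.

\bibitem{Bucur2000}
D.~Bucur,
\emph{Uniform concentration-compactness for Sobolev spaces on variable domains},
J. Differential Equations, 162 (2000), pp.~427--450.

\bibitem{Caffarelli2002}
L.~A. Caffarelli, D.~Jerison, and C.~E. Kenig,
\emph{Some new monotonicity theorems with applications to free boundary problems},
Ann. of Math. (2), 155 (2002), pp.~369--404.

\bibitem{DalMaso1994}
G.~Dal~Maso and A.~Garroni,
\emph{New results on the asymptotic behavior of Dirichlet problems in perforated
domains}, Math. Models Methods Appl. Sci., 4 (1994), pp.~373--407.

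\bibitem{DalMaso1987}
G.~Dal~Maso and U.~Mosco,
\emph{Wiener's criterion and $\Gamma$-convergence},
Appl. Math. Optim., 15 (1987), pp.~15--63.

\bibitem{Davis2022}
D.~Davis and D.~Drusvyatskiy,
\emph{Graphical convergence of subgradients in nonconvex optimization and
learning}, Math. Oper. Res., 47 (2022), pp.~209--231.

\bibitem{Grisvard1985}
P.~Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.

\bibitem{Hintermueller2009}
M.~Hinterm\"uller and I.~Kopacka,
\emph{Mathematical programs with complementarity constraints in function space:
C- and strong stationarity and a path-following algorithm},
SIAM J. Optim., 20 (2009), pp.~868--902.

\bibitem{Kinderlehrer1980}
D.~Kinderlehrer and G.~Stampacchia,
\emph{An Introduction to Variational Inequalities and Their Applications},
Academic Press, 1980.

\bibitem{Kornowski2022}
G.~Kornowski and O.~Shamir,
\emph{Oracle complexity in nonsmooth nonconvex optimization},
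J. Mach. Learn. Res., 23 (2022).

\bibitem{Li2024}
D.~Li and J.~Milz,
\emph{Criticality measure-based error estimates for infinite dimensional
optimization}, arXiv:2402.15948, 2024.

\bibitem{Mazya2011}
V.~Maz'ya, \emph{Sobolev Spaces}, 2nd ed., Springer, 2011.

\bibitem{Meyer2013}
C.~Meyer and O.~Thoma,
\emph{A priori finite element error analysis for optimal control of the obstacle
problem}, SIAM J. Numer. Anal., 51 (2013), pp.~605--628.

\bibitem{Meyer2020}
C.~Meyer and M.~Weymuth,
\emph{A priori error analysis for an optimal control problem governed by a
variational inequality of the second kind}, arXiv:2011.12199, 2020.

\bibitem{Mignot1976}
F.~Mignot,
\emph{Contr\^ole dans les in\'equations variationelles elliptiques},
J. Funct. Anal., 22 (1976), pp.~130--185.

\bibitem{Mignot1984}
F.~Mignot and J.-P. Puel,
\emph{Optimal control in some variational inequalities},
SIAM J. Control Optim., 22 (1984), pp.~466--476.

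\bibitem{Rauls2020}
A.-T. Rauls and G.~Wachsmuth,
\emph{Generalized derivatives for the solution operator of the obstacle problem},
Set-Valued Var. Anal., 28 (2020), pp.~259--285.

\bibitem{Schatz1980}
A.~H. Schatz,
\emph{A weak discrete maximum principle and stability of the finite element method
in $L_\infty$ on plane polygonal domains. I},
Math. Comp., 34 (1980), pp.~77--91.

\bibitem{Scheel2000}
H.~Scheel and S.~Scholtes,
\emph{Mathematical programs with complementarity constraints: Stationarity,
optimality, and sensitivity}, Math. Oper. Res., 25 (2000), pp.~1--22.

\bibitem{Schiela2013}
A.~Schiela and D.~Wachsmuth,
\emph{Convergence analysis of smoothing methods for optimal control of stationary
variational inequalities with control constraints},
ESAIM Math. Model. Numer. Anal., 47 (2013), pp.~771--787.

\end{thebibliography}
\end{footnotesize}

\end{document}
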